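# Minimax Rates for Fréchet Means of Graph-Valued Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fréchet sample mean of $n$ random graphs is strongly consistent when the number $N$ of vertices is fixed. This leaves open how its accuracy depends on $N$. We determine the minimax excess risk, up to a factor $N^{o(1)}$ and for every $n$, for four standard metrics scaled to diameter at most one. The rate is $n^{-1/2}$ for the Hamming distance, $\min\{1,\sqrt{N/n}\}$ for the edit and Procrustes distances between unlabeled graphs, and $\min\{1,N/\sqrt n\}$ for the maximum common subgraph distance. Spaces with the same number of edge variables therefore have effective dimensions $1$, $N$ and $N^2$. The sample mean attains these rates, which also describe the worst-case bias of the sample variance. The lower bounds come from distributions whose Fréchet mean set contains a copy of an error-correcting code.

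## 1. Introduction

An average is of little use until one knows how many observations it requires. For real numbers, the variance settles this question. For data in a metric space, Fréchet (1948) defined the mean as a minimizer of the expected squared distance, and the answer then depends on the geometry of the space. The question is pressing for networks, since a sample often contains far fewer graphs than each graph has pairs of vertices.

Strong laws for Fréchet sample means go back to Ziezold (1977) and Sverdrup-Thygeson (1981). Ginestet (2012) developed them for graph-valued random variables by means of a Glivenko–Cantelli theorem for distance functions, and stressed that the mean of a random graph is in general a set. That paper names three metrics on graphs: the Hamming, edit and maximum common subgraph distances. Its strong law holds equally for all three, as do the more general set-valued results of Schötz (2022), Evans and Jaffe (2024) and Blanchard and Jaffe (2025). A fourth metric, the Procrustes distance between unlabeled weighted graphs, was studied by Jain (2016) and Kolaczyk et al. (2020). In these limit theorems the space is fixed.

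Rates of convergence are known under growth conditions on the Fréchet function, combined with entropy or curvature assumptions (Schötz, 2019; Ahidar-Coutrix et al., 2020). Without such conditions, Hundrieser et al. (2024) showed that the distance to the mean admits no uniform rate once some distribution has two means. A distribution-free theory must therefore use another loss, and the natural one is the excess value of the Fréchet function. Results for growing graphs have concerned particular models. Examples are the limit laws of Feng et al. (2026) for Erdős–Rényi graphs, and the work of Dan (2026) on testing without vertex correspondence. For arbitrary distributions, counting edge variables gives an excess risk of order at most $N/\sqrt n$ in all four spaces. We know of no earlier minimax lower bound for these spaces that grows with $N$.

Here we show that the rates are as follows, up to factors $N^{o(1)}$ and truncation at one.

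| Metric | Minimax excess risk | Effective dimension |
|---|---|---|
| Hamming | $1/\sqrt n$ | $1$ |
| Edit | $\sqrt{N/n}$ | $N$ |
| Procrustes | $\sqrt{N/n}$ | $N$ |
| Maximum common subgraph | $N/\sqrt n$ | $N^2$ |

The first line follows from standard arguments and serves as a benchmark. The other three are the contribution of this paper. They show that optimizing over vertex correspondences has a polynomial statistical cost, which no estimator can avoid.

The lower bounds exploit the set-valued nature of the mean. We construct a distribution whose mean set contains a copy of a locally decodable code, in such a way that aligning a mean with one observation decodes one message bit. Several ingredients come from elsewhere. Perturbing a distribution with several means is the idea of Hundrieser et al. (2024). Briët et al. (2012, 2017) related locally decodable codes to Rademacher averages and to failures of uniform laws of large numbers. Parities are encoded in paths and matchings in streaming lower bounds (Verbin and Yu, 2011; Bury and Schwiegelshohn, 2015), and Assadi et al. (2017) combined this with Ruzsa–Szemerédi graphs. The difficulty specific to our problem is that a mean may be any graph. The codewords must be exact minimizers among all graphs, under all alignments.

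Section 2 illustrates the mechanism on a small example. Section 3 defines the risks and gives a criterion for lower bounds in an arbitrary bounded metric space. Section 4 treats the Hamming, edit and Procrustes distances, and Section 5 the maximum common subgraph distance.

## 2. Motivating Example: Alignment and Parity

The Hamming distance from a fixed graph to a candidate mean is an affine function of the candidate's edge indicators. A distance that involves an alignment can instead depend on the parity of many edges.

**Example 1.** Let $H$ have vertices $u_1,\dots,u_t$ of distinct colors, where $t\ge2$ and only consecutive vertices may be adjacent. Let $y_s\in\mathbb F_2$ indicate whether $u_su_{s+1}$ is an edge. For $z\in\mathbb F_2^{t-1}$, the *ladder* with twist $z$ has vertices $(u_s,a)$, $a\in\mathbb F_2$, except that $(u_1,1)$ and $(u_t,1)$ are omitted. The vertex $(u_s,a)$ has the color of $u_s$. The only edges join $(u_s,a)$ to $(u_{s+1},a')$ when $a+a'+z_s=1$.

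A color-preserving embedding of $H$ as an induced subgraph of the ladder is a choice of bits with
$$a_1=a_t=0,\qquad a_s+a_{s+1}=y_s+z_s .$$
It exists exactly when $\sum_s(y_s+z_s)=0$. The graph $H-u_t$ always embeds. Hence a largest common induced subgraph has $t$ or $t-1$ vertices, according to this parity.

A union of many ladders evaluates many parities at once. Suppose that the edges of a candidate mean form a codeword, and that all these parities equal the same message bit. That bit then has a large effect on the distance. An estimator must learn each such bit separately, so the effective dimension is essentially at least the length of the message.

## 3. Fréchet Mean Sets and Minimax Risk

### 3.1. Theoretical and Empirical Quantities

Let $(\mathcal X,d)$ be a compact pseudo-metric space of diameter at most one, and fix an order $r\ge1$. For a probability measure $\mu$, put
$$F_\mu(\theta):=\int d(x,\theta)^r\,d\mu(x),\qquad \sigma(\mu):=\min_\theta F_\mu(\theta),\qquad \Theta(\mu):=\operatorname*{argmin}_\theta F_\mu(\theta).$$
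The function $F_\mu$ is $r$-Lipschitz. We write $F_n$, $\widehat\sigma_n$ and $\widehat\Theta_n$ for the same quantities computed from the empirical measure of an iid sample $X_1,\dots,X_n$ from $\mu$. Define
$$R_n:=\inf_{\tilde\theta}\sup_\mu\mathbb E\big[F_\mu(\tilde\theta)-\sigma(\mu)\big],\qquad V_n:=\sup_\mu\mathbb E\big[\sigma(\mu)-\widehat\sigma_n\big],\qquad U_n:=\sup_\mu\mathbb E\sup_\theta|F_n(\theta)-F_\mu(\theta)|,$$
where $\tilde\theta$ ranges over all estimators. These are the minimax excess risk, the worst-case bias of the sample variance, and the Glivenko–Cantelli rate.

Since $\mathbb E\widehat\sigma_n\le\sigma(\mu)$, every measurable selection from $\widehat\Theta_n$ has expected excess risk at most $U_n$. Thus
$$R_n\le U_n,\qquad V_n\le U_n .$$
It suffices to bound $U_n$ from above, and $R_n$ and $V_n$ from below. Throughout, $c$ and $C$ denote positive constants that depend only on $r$ and may change between occurrences.

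**Lemma 1.** *Let $(\mathcal Y,d')$ be a second such space. Suppose that measurable maps $\iota:\mathcal Y\to\mathcal X$ and $\rho:\mathcal X\to\mathcal Y$ satisfy, for some $\beta>0$,*
$$d(\iota x,\iota x')\le\beta d'(x,x'),\qquad \beta d'(x,\rho\theta)\le d(\iota x,\theta)$$
*for all $x,x'\in\mathcal Y$ and $\theta\in\mathcal X$. Then $R_n(\mathcal X)\ge\beta^rR_n(\mathcal Y)$ and $V_n(\mathcal X)\ge\beta^rV_n(\mathcal Y)$.*

*Proof.* The two inequalities give $\sigma(\iota_*\mu)=\beta^r\sigma(\mu)$ for every $\mu$, including empirical measures. This proves the claim for $V_n$. An estimator $\tilde\theta$ on $\mathcal X$ gives the estimator $\rho\tilde\theta(\iota X_1,\dots,\iota X_n)$ on $\mathcal Y$, and $\beta^rF_\mu(\rho\theta)\le F_{\iota_*\mu}(\theta)$. This proves the claim for $R_n$. ∎

### 3.2. Large Mean Sets

The following lemma is a form of Assouad's method (see Tsybakov, 2009).

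**Lemma 2.** *Let $Q,P_1^\pm,\dots,P_k^\pm$ be probability measures on $\mathcal X$, let $0<\eta\le1$, and put*
$$\mu_0:=(1-\eta)Q+\frac{\eta}{2k}\sum_{i=1}^k(P_i^++P_i^-),\qquad g_i:=\tfrac12\big(F_{P_i^-}-F_{P_i^+}\big).$$
*Suppose that for each $s\in\{\pm1\}^k$ some $\theta_s\in\Theta(\mu_0)$ satisfies $k^{-1}\sum_is_ig_i(\theta_s)\ge\gamma>0$. Then, for every $n$,*
$$\min\{R_n,V_n\}\ge\frac{\eta\gamma^2}{4}\min\{1,\sqrt{k/n}\}.$$

*Proof.* Since $|g_i|\le1/2$, the number $\tau:=\frac\gamma2\min\{1,\sqrt{k/n}\}$ is at most $1/4$. Let
$$\mu_s:=\mu_0+\frac{\eta\tau}{2k}\sum_is_i(P_i^+-P_i^-),\qquad\text{so that}\qquad F_{\mu_s}=F_{\mu_0}-\frac{\eta\tau}{k}\sum_is_ig_i .$$
Then $\sigma(\mu_s)\le\sigma(\mu_0)-\eta\tau\gamma$.

Draw $s$ uniformly and sample from $\mu_s$. If $s$ and $s'$ differ in one coordinate, comparison of the mixture weights bounds the Kullback–Leibler divergence between the laws of the samples by
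$$\frac{n\eta\tau}{k}\log\frac{1+\tau}{1-\tau}\le\frac{4n\tau^2}{k}.$$
By Pinsker's inequality, every estimator satisfies $\mathbb E[s_ig_i(\tilde\theta)]\le\tau\sqrt{n/k}\le\gamma/2$. Hence $\mathbb EF_{\mu_s}(\tilde\theta)\ge\sigma(\mu_0)-\eta\tau\gamma/2$, and $R_n\ge\eta\tau\gamma/2$.

For $V_n$, sample from $\mu_0$ by first choosing a mixture component for each observation. Let $D_i$ be the number of observations from $P_i^+$ minus the number from $P_i^-$. Let $s_i$ be its sign, with ties broken by fair coins. The vector $s$ is uniform, and is independent of the $|D_i|$ and of the total counts for the pairs $P_i^\pm$. Therefore
$$\mathbb E\widehat\sigma_n\le\mathbb EF_n(\theta_s)=\sigma(\mu_0)-\frac1n\sum_i\mathbb E|D_i|\;\mathbb E[s_ig_i(\theta_s)]\le\sigma(\mu_0)-\frac{\gamma k}{n}\mathbb E|D_1| .$$
With $t:=\eta n/k$, we have $\mathbb ED_1^2=t$ and $\mathbb ED_1^4\le t+3t^2$. Hölder's inequality gives $\mathbb E|D_1|\ge t/\sqrt{1+3t}\ge\frac12\min\{t,\sqrt t\}$, and the claim follows. ∎

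### 3.3. Codes and Parity Systems

For $y\in\mathbb F_2^M$ and $T\subseteq[M]:=\{1,\dots,M\}$, write $y(T):=\sum_{j\in T}y_j$. A *packing* is a nonempty family $\mathcal T$ of disjoint nonempty subsets of $[M]$. We put
$$u_{\mathcal T}(y):=\#\{T\in\mathcal T:y(T)=1\},\qquad\|\mathcal T\|:=\sum_{T\in\mathcal T}|T|,\qquad\Lambda_M:=\exp\sqrt{\log M\log\log M}.$$

**Definition 1.** An *$(M,k,m)$-code*, with $m$ even, is a linear map $\Phi:\mathbb F_2^k\to\mathbb F_2^M$ together with packings $\mathcal T_1,\dots,\mathcal T_k$ of $m$ sets each, such that $\Phi(v)(T)=v_i$ for all $v$ and all $T\in\mathcal T_i$.

This is the usual normal form of a linear locally decodable code (Katz and Trevisan, 2000; see also Fazeli et al., 2015). The next lemma is the classical Reed–Muller construction.

**Lemma 3.** *For all large $M$ there is an $(M,k,m)$-code with $k,m\ge M\Lambda_M^{-C}$.*

*Proof.* Let $w:=\lceil\sqrt{\log M/\log\log M}\rceil$, and let $q$ be the largest power of two with $q^w\le M$. Then $q\le\Lambda_M$ and $q^w\ge2^{-w}M$. Choose $A\subset\mathbb F_q$ of size $1+\lfloor(q-2)/w\rfloor\ge q/(2w)$. Each $v:A^w\to\mathbb F_2$ extends uniquely to a polynomial $f_v$ on $\mathbb F_q^w$ of degree less than $|A|$ in each variable. Its total degree is at most $q-2$.

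Fix an $\mathbb F_2$-linear map $\ell:\mathbb F_q\to\mathbb F_2$ with $\ell(1)=1$. Let $\Phi(v):=(\ell(f_v(x)))_{x\in\mathbb F_q^w}$, padded with zeros to length $M$. Since $\sum_{t\in\mathbb F_q}t^e=0$ for $0\le e\le q-2$, the sum of $f_v$ over every line vanishes. Thus $\Phi(v)(T)=v_i$ whenever $T$ is a line through $i\in A^w$ with $i$ removed. These sets are disjoint, and we keep $m:=q^{w-1}$ of them. Finally $k=|A|^w\ge M(4w)^{-w}$ and $m\ge M2^{-w}/q$. ∎

**Definition 2.** A *parity system* in $\mathcal X$, with $B$ blocks of length $M$ and slope $\lambda>0$, consists of points $\theta_y$ for $y=(y^1,\dots,y^B)\in(\mathbb F_2^M)^B$, and *tests* $X_b(\mathcal T,z)\in\mathcal X$ for $b\in[B]$, packings $\mathcal T$ and $z\in\mathbb F_2^M$, such that
$$d\big(\theta_y,X_b(\mathcal T,z)\big)^r=h_{\mathcal T}\big(u_{\mathcal T}(y^b+z)\big).$$
Here $h_{\mathcal T}:\{0,\dots,|\mathcal T|\}\to[0,1]$ has all its increments in $[\lambda,r/M]$.

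The tests control distances only to the points $\theta_y$. To control all other points, we add an *anchoring* measure $\nu$.

**Lemma 4.** *Suppose that $\mathcal X$ contains a parity system. Let $0<\kappa\le1$, and let $\nu$ be a probability measure for which $F_\nu(\theta_y)=f$ does not depend on $y$. Assume one of the following.*

*(a) For each $\theta\in\mathcal X$ there are $y$ and $e_1,\dots,e_B\ge0$ such that $F_\nu(\theta)\ge f+\kappa B^{-1}\sum_be_b$, and $d(\theta,X)\ge d(\theta_y,X)-e_b$ for every test $X$ of block $b$.*

*(b) We have $B=1$, and for each $\theta\in\mathcal X$ there is $y$ with $F_\nu(\theta)\ge f+\kappa d(\theta,\theta_y)^2$. Moreover, for each $w\in\mathbb F_2^M$ there is a bijective isometry $\Psi_w$ of $\mathcal X$ that preserves $\nu$ and sends every $X_1(\mathcal T,z)$ to $X_1(\mathcal T,z+w)$.*

*Then, for every $(M,k,m)$-code and every $n$,*
$$\min\{R_n,V_n\}\ge c\kappa(\lambda m)^4\min\{1,\sqrt{Bk/n}\}.$$

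*Proof.* Put $\alpha:=\lambda m\le1$. For $b\in[B]$ and $i\in[k]$, let $P^\pm_{b,i}$ be the law of $X_b(\mathcal T_i,\Phi(v))$, where $v$ is uniform subject to $(-1)^{v_i}=\pm1$. Let $Q_{b,i}$ be the law of $X_b(\mathcal T',\Phi(v))$, where $v$ is uniform and $\mathcal T'$ is obtained independently by pairing the sets of $\mathcal T_i$ uniformly at random and taking the union of each pair. The first laws decode a bit, and the second checks that two decodings agree.

Fix $y$, and write $u:=u_{\mathcal T_i}(y^b)$, $\delta_{b,i}:=\min\{u,m-u\}/m$ and $h:=h_{\mathcal T_i}$. Then $F_{P^+_{b,i}}(\theta_y)=h(u)$ and $F_{P^-_{b,i}}(\theta_y)=h(m-u)$. With $g_{b,i}$ defined as in Lemma 2, and since $m\le M$,
$$\frac{h(u)+h(m-u)}2\ge\frac{h(0)+h(m)}2-\frac r2\delta_{b,i},\qquad|g_{b,i}(\theta_y)|\ge\alpha\big(\tfrac12-\delta_{b,i}\big).\tag{1}$$
Codewords have even parity on every set of $\mathcal T'$. The expected number of sets of $\mathcal T'$ on which $y^b$ is odd equals $u(m-u)/(m-1)\ge m\delta_{b,i}/2$. Hence
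$$F_{Q_{b,i}}(\theta_y)\ge F_{Q_{b,i}}(\theta_0)+\frac\alpha2\delta_{b,i}.\tag{2}$$

Let $\xi:=\alpha/(4r)$, and let $P$ be the average over $(b,i)$ of $(1-\xi)Q_{b,i}+\frac\xi2(P^+_{b,i}+P^-_{b,i})$. Write $\delta(y)$ for the average of the $\delta_{b,i}$. By (1) and (2),
$$F_P(\theta_y)\ge F_P(\theta_0)+\frac\alpha4\delta(y).\tag{3}$$
If every $y^b$ is a codeword, then $F_P(\theta_y)=F_P(\theta_0)$. We shall apply Lemma 2 to $\mu_0:=(1-\zeta)\nu+\zeta P$, with $Bk$ pairs of measures and $\eta=\zeta\xi$.

In case (a), take $\zeta:=\kappa/(2r)$. Given $\theta$, choose $y$ and $e_b$ as in (a), and let $\bar e$ be the average of the $e_b$. Then
$$F_{\mu_0}(\theta)\ge(1-\zeta)(f+\kappa\bar e)+\zeta\big(F_P(\theta_y)-r\bar e\big)\ge F_{\mu_0}(\theta_y)\ge F_{\mu_0}(\theta_0).$$
Thus $\theta_y\in\Theta(\mu_0)$ whenever $y^b=\Phi(v^b)$ for all $b$. For these points, $(-1)^{v^b_i}g_{b,i}(\theta_y)\ge\alpha/2$. Lemma 2 applies with $\gamma=\alpha/2$.

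In case (b), take $\zeta:=\kappa\alpha/(32r^2)$. Let $\theta^*\in\Theta(\mu_0)$, choose $y$ as in (b), and put $\Delta:=d(\theta^*,\theta_y)$. By (3),
$$0\ge F_{\mu_0}(\theta^*)-F_{\mu_0}(\theta_0)\ge\frac\kappa2\Delta^2+\zeta\Big(\frac\alpha4\delta(y)-r\Delta\Big).$$
It follows that $\Delta\le2r\zeta/\kappa=\alpha/(16r)$ and $\delta(y)\le4r\Delta/\alpha\le1/4$. Each $g_{1,i}$ is $r$-Lipschitz, so (1) gives
$$\frac1k\sum_i|g_{1,i}(\theta^*)|\ge\frac\alpha4-\frac\alpha{16}\ge\frac\alpha8 .$$
By linearity of the code, $\Psi_{\Phi(v)}$ preserves each $Q_{1,i}$. It exchanges $P^+_{1,i}$ and $P^-_{1,i}$ if $v_i=1$, and preserves them otherwise. Hence it preserves $\mu_0$ and $\Theta(\mu_0)$, and it multiplies $g_{1,i}$ by $(-1)^{v_i}$. The means $\Psi_{\Phi(v)}\theta^*$ therefore realize every sign pattern, and Lemma 2 applies with $\gamma=\alpha/8$. ∎

## 4. Minimax Rates for the Hamming, Edit and Procrustes Means

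Let $N_e:=\binom N2$. We regard a graph on $[N]$ as a function on the pairs $e\subset[N]$. Simple graphs form $\mathcal G_N=\{0,1\}^{N_e}$, and weighted graphs form $\mathcal W_N=[0,1]^{N_e}$. The Hamming and edit distances on $\mathcal G_N$ are
$$d_{\rm H}(x,\theta):=\frac1{N_e}\sum_e|x(e)-\theta(e)|,\qquad d_{\rm E}(x,\theta):=\min_\pi\frac1{N_e}\sum_e|x(e)-\theta(\pi e)|,$$
where $\pi$ ranges over the permutations of $[N]$. The Procrustes distance on $\mathcal W_N$ is
$$d_{\rm P}(x,\theta):=\min_\pi\Big(\frac1{N_e}\sum_e|x(e)-\theta(\pi e)|^2\Big)^{1/2}.$$

**Theorem 1.** *Let $r\ge1$ for $d_{\rm H}$ and $d_{\rm E}$, and let $r\ge2$ for $d_{\rm P}$. There are positive constants $c,C,N_0$, depending only on $r$, such that the following bounds hold for all $N\ge N_0$, all $n\ge1$ and each $\mathcal E_n\in\{R_n,V_n,U_n\}$.*

*(i) In $(\mathcal G_N,d_{\rm H})$, we have $c/\sqrt n\le\mathcal E_n\le C/\sqrt n$.*

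*(ii) In $(\mathcal G_N,d_{\rm E})$ and in $(\mathcal W_N,d_{\rm P})$,*
$$\Lambda_N^{-C}\min\Big\{1,\sqrt{\frac Nn}\Big\}\le\mathcal E_n\le C\min\Big\{1,\sqrt{\frac{N\log^3N}{n}}\Big\}.$$

The upper bounds use symmetrization, contraction and Dudley's entropy integral (Ledoux and Talagrand, 1991). They also use the dual Sudakov inequality of Pajor and Tomczak-Jaegermann (1986): for any seminorm $\|\cdot\|$ on a Euclidean space, the Euclidean unit ball can be covered by at most $\exp(C(\mathbb E\|g\|/\varepsilon)^2)$ balls of $\|\cdot\|$-radius $\varepsilon$, where $g$ is standard Gaussian.

The lower bounds require three lemmas. The first is a version of the robust asymmetry of random graphs (Kim et al., 2002; Goldreich and Wigderson, 2021).

**Lemma 5.** *Let $N$ be large, and let $Y\subseteq[N]$ with $|Y|\ge N/2$. There are a graph $W\in\mathcal G_N$, with all its edges inside $Y$, and sets $\Gamma_1,\dots,\Gamma_N\subseteq Y$ with the following properties.*

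*(i) If a permutation $\pi$ of $[N]$ moves exactly $t$ vertices of $Y$, then $W(e)\ne W(\pi e)$ for at least $tN/64$ pairs $e\subset Y$.*

*(ii) Among the sets $\Gamma_u$ and the neighborhoods of the vertices of $Y$, any two differ in at least $N/8$ elements.*

*Proof.* Choose the edges inside $Y$ and the sets $\Gamma_u$ by independent fair coins. Property (ii) holds with probability tending to one, by Hoeffding's inequality and a union bound.

For (i), fix $\pi$. If $v\in Y$ is moved and $v'\in Y\setminus\{v,\pi v\}$, the pair $\{v,v'\}$ is moved. Thus at least $t(|Y|-2)/2$ pairs in $Y$ are moved. We can greedily select a third of them, and hence at least $tN/16$, so that no selected pair is the image of another. For the selected pairs, the events $W(e)\ne W(\pi e)$ are independent and have probability $1/2$. So (i) fails for $\pi$ with probability at most $e^{-tN/128}$. At most $N^{2t}$ restrictions $\pi|_Y$ move $t$ vertices, and $\sum_{t\ge1}N^{2t}e^{-tN/128}\to0$. ∎

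A *cloud* is a multiset of $N_1$ points in $\{0,1\}^{N_2}$ when $p=1$, or in $[0,1]^{N_2}$ when $p=2$. Let $D_p(x,x')$ be the least total cost of a bijection between two clouds, with cost $\|\cdot\|_p^p$. In the next lemma, $d=d_{\rm E}$ for $p=1$ and $d=d_{\rm P}$ for $p=2$.

**Lemma 6.** *If $N$ is large and $N\ge320(N_1+N_2)$, there are measurable maps $\iota$ from clouds to graphs and $\rho$ from graphs to clouds such that*
$$N_e\,d(\iota x,\iota x')^p\le D_p(x,x'),\qquad D_p(x,\rho\theta)\le N_e\,d(\iota x,\theta)^p .$$

*Proof.* Call $N_1$ of the vertices *rows*, let $Y$ consist of the others, and take $W$ from Lemma 5. Call $N_2$ vertices of $Y$ *columns*, and let $\Pi$ be the set of row–column pairs. Listing the points of a cloud $x$ lexicographically makes it a function on $\Pi$. Let $\iota x$ equal $x$ on $\Pi$ and $W$ elsewhere. Row permutations preserve $W$, which gives the first inequality.

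Given a graph $\theta$, put $E(\pi):=\sum_{e\notin\Pi}|W(e)-\theta(\pi e)|^p$. Relabel $\theta$ by the first minimizing permutation, so that $E({\rm id})\le E(\pi)$ for all $\pi$. Let $\rho\theta$ be the cloud given by the restriction of $\theta$ to $\Pi$.

Let $\pi$ move $t$ vertices of $Y$. At most $t$ rows lie in $\pi Y$, so at most $tN_2$ pairs $e\subset Y$ have $\pi e\in\Pi$. Every other pair supplied by Lemma 5(i) has $e,\pi e\notin\Pi$ and
$$1\le2|W(e)-\theta(\pi e)|^p+2|\theta(\pi e)-W(\pi e)|^p .$$
Summing gives $t(N/64-N_2)\le2E(\pi)+2E({\rm id})\le4E(\pi)$. Thus $E(\pi)\ge t(N_1+N_2)$.

Next, $\pi$ sends at most $t$ rows into $Y$ and moves at most $t$ columns. It therefore agrees with some row permutation on all but $t(N_1+N_2)$ pairs of $\Pi$. Each pair costs at most one, so
$$\sum_{e\in\Pi}|x(e)-\theta(\pi e)|^p\ge D_p(x,\rho\theta)-t(N_1+N_2).$$
Adding $E(\pi)$ and minimizing over $\pi$ gives the second inequality. ∎

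We now express parities as matching problems. Introduce a *left port* and a *right port* for each $(j,a)\in[M]\times\mathbb F_2$. Given $y\in\mathbb F_2^M$, the *item* $(j,a)$ holds the left port $(j,a)$ and the right port $(j,a+y_j)$. Given a packing $\mathcal T$ and $z\in\mathbb F_2^M$, each $T=\{j_1<\dots<j_t\}\in\mathcal T$ contributes $2t$ *probes*:

- a start, holding only the left port $(j_1,0)$;
- an end, holding only the right port $(j_t,1+z_{j_t})$;
- for $1\le s<t$ and $a\in\mathbb F_2$, a link, holding the right port $(j_s,a+z_{j_s})$ and the left port $(j_{s+1},a)$.

We add probes without ports to reach a total of $2M$. An item and a probe are *adjacent* if they share a port. They never share two.

**Lemma 7.** *A maximum matching between items and adjacent probes has size $2\|\mathcal T\|-u_{\mathcal T}(y+z)$.*

*Proof.* Different sets $T$ involve different ports. Within $T$, a link joins the item $(j_s,a)$ to the item $(j_{s+1},a+y_{j_s}+z_{j_s})$. Items and links thus form two paths, each with $t$ items and $t-1$ links. The path beginning at $(j_1,a)$ receives the start when $a=0$, and receives the end when $a+(y+z)(T)=1$. If $(y+z)(T)=0$, each path receives one of them and all $2t$ items can be matched. Otherwise one path receives both, and the maximum is $2t-1$. ∎

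*Proof of Theorem 1.* **Upper bounds.** Trivially $U_n\le1$. Put $p=2$ for $d_{\rm P}$ and $p=1$ otherwise. By symmetrization and contraction, it suffices to bound
$$\mathbb E\sup_\theta\Big|\frac1n\sum_i\varepsilon_id(X_i,\theta)^p\Big|$$
for a fixed sample and independent signs $\varepsilon_i$. For $d_{\rm H}$, taking the supremum separately on each pair bounds this by $2/\sqrt n$.

Since $d_{\rm E}=d_{\rm P}^2$ on $\mathcal G_N$, it remains to treat $d_{\rm P}^2$. Scale graphs by $N_e^{-1/2}$, so that they lie in the Euclidean unit ball. Writing $x^\pi$ for the relabeled graph, we have
$$d_{\rm P}(x,\theta)^2=|x|^2+|\theta|^2-2f_\theta(x),\qquad f_\theta(x):=\max_\pi\langle x^\pi,\theta\rangle .$$
The function $f_\theta$ is a max filter in the sense of Cahill et al. (2022). The first two terms contribute at most $2/\sqrt n$. For the third, define the seminorm
$$\|v\|^2:=\frac1n\sum_i\max_\pi\langle X_i^\pi,v\rangle^2\le|v|^2 .$$
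The empirical $L^2$ distance between $f_\theta$ and $f_{\theta'}$ is at most $\|\theta-\theta'\|$. Also $\mathbb E\|g\|^2\le C\log(2\cdot N!)$, by the usual bound for Gaussian maxima. The dual Sudakov inequality and the volume bound show that the $\varepsilon$-entropy of $\{f_\theta\}$ is at most
$$\min\big\{C\varepsilon^{-2}N\log N,\;N^2\log(3/\varepsilon)\big\}.\tag{4}$$
The class contains $f_0=0$. Splitting Dudley's integral at $\varepsilon=1/N$ gives $U_n\le C\sqrt{N\log^3N/n}$.

**Lower bound for $d_{\rm H}$.** For independent Bernoulli variables $\xi_e$ with means $t_e$, put $G(t):=\mathbb E(N_e^{-1}\sum_e\xi_e)^r$. This function is increasing in each coordinate. Its partial derivatives are $N_e^{-r}\,\mathbb E[(S+1)^r-S^r]$, where $S$ is the sum of the other variables. If all $t_e\ge1/4$ and $N$ is large, then $S\ge N_e/8$ with probability at least $1/2$, so these derivatives are at least $c/N_e$.

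Let $\tau:=1/(4\sqrt n)$. Under $\mu_v$, let each pair independently agree with $v\in\mathcal G_N$ with probability $(1+\tau)/2$. Then $F_{\mu_v}(\theta)-F_{\mu_v}(v)\ge c\tau d_{\rm H}(\theta,v)$. For uniform $v$, Pinsker's inequality shows that every estimator errs on each pair with probability at least $1/4$. Hence $R_n\ge c\tau$.

Under the uniform law, $\sigma=G(\frac12,\dots,\frac12)$. The majority graph, with ties broken at random, differs from $X_1$ independently on each pair with probability $(1-\tau')/2$, where $\tau'=n^{-1}\mathbb E|\sum_i\varepsilon_i|\ge(3n)^{-1/2}\ge\tau$. Evaluating $F_n$ at this graph gives $V_n\ge c\tau$.

**Lower bound for $d_{\rm E}$.** Let $M:=\lfloor N/10^4\rfloor$, and let $L$ be a power of two with $2M+2\le L\le4M+4$. The nonzero words of the Hadamard code in $\{0,1\}^L$ have weight $L/2$ and mutual distance $L/2$. Choose distinct such words $w_{j,a}$ and $w_*$. We work with clouds of $2M$ points in $\{0,1\}^{3L}$, under the metric $d:=D_1/(6ML)$. By Lemma 6, Lemma 1 applies to this space with $\beta\ge c$.

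Represent the items by the cloud
$$\theta_y:=\{(w_{j,a},\,w_{j,0},\,w_{j,a+y_j}):j\in[M],\ a\in\mathbb F_2\}.$$
Represent a probe by the word of its left port, followed by $w_*$, followed by the word of its right port, with $w_*$ in place of any missing port. The probes form the test $X_1(\mathcal T,z)$. An item and a probe are at distance $L$ if adjacent, and $3L/2$ otherwise. By Lemma 7,
$$d\big(\theta_y,X_1(\mathcal T,z)\big)=\frac{6M-2\|\mathcal T\|+u_{\mathcal T}(y+z)}{12M}\in\big[\tfrac13,\tfrac12\big].$$
This is a parity system with $B=1$ and $\lambda=c/M$.

Let $\nu$ be uniform on the four clouds
$$Z_1^{\omega}:=\{(w_{j,a},w_{j,0},\omega)\}_{j,a},\qquad Z_2^{\omega}:=\{(\omega,w_{j,0},w_{j,a})\}_{j,a},$$
where $\omega$ is the all-zero or all-one word. Every $\theta_y$ is at distance $1/6$ from each of them. For an arbitrary cloud $\theta$, let $E_1$ be its assignment cost to $Z_1^\omega$ when the third segment is ignored. Let $E_2$ be its cost to $Z_2^\omega$ when the first segment is ignored. The cost of the constant segment does not depend on the assignment, and averages to $L/2$ per point. Hence
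$$\int D_1(\theta,Z)\,d\nu(Z)=ML+\tfrac12(E_1+E_2).\tag{5}$$

We claim that $D_1(\theta,\theta_y)\le3(E_1+E_2)$ for some $y$. At cost $E_1$, change $\theta$ so that its first two segments are exactly the pairs $(w_{j,a},w_{j,0})$. Its last two segments can then be assigned to the pairs $(w_{j',0},w_{j',a'})$ at cost at most $E_1+E_2$. Keep the assignments with $j=j'$, and complete them to a bijection within each $j$. Each discarded assignment cost at least $L/2$, and each new one costs at most $L$. The new total is thus at most $2(E_1+E_2)$. The bijection within $j$ has the form $a\mapsto a+y_j$, which proves the claim.

By (5) and Jensen's inequality,
$$F_\nu(\theta)\ge6^{-r}\big(1+d(\theta,\theta_y)\big)^r\ge6^{-r}+6^{-r}d(\theta,\theta_y).$$
Condition (a) of Lemma 4 holds with $e_1=d(\theta,\theta_y)$. Consequently, every $(M,k,m)$-code gives
$$\min\{R_n,V_n\}\ge c\,(m/M)^4\min\{1,\sqrt{k/n}\}\tag{6}$$
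in $(\mathcal G_N,d_{\rm E})$. Lemma 3 now yields the stated bound.

**Lower bound for $d_{\rm P}$.** Keep the same $M$, and let $L$ be a power of two with $5M\le L\le10M$. Choose distinct rows $\mathbf l_{j,a},\mathbf m_j,\mathbf r_{j,a}$ of a Hadamard matrix of order $L$. They are orthonormal for the norm $|x|^2:=L^{-1}\sum_ix_i^2$. Let $\mathcal K$ be the convex hull of zero and three times these vectors. Its squared diameter is $18$.

We work with clouds of $2M$ points in $\mathcal K$. Let $D$ be the assignment cost for $|\cdot|^2$, and put $d^2:=D/(72M)$. The map $x\mapsto\frac12+\frac x6$ sends $\mathcal K$ onto a convex subset of $[0,1]^L$, and nearest-point projection onto that subset does not increase distances. Composing these maps with those of Lemma 6 shows that Lemma 1 applies, again with $\beta\ge c$.

Put $\theta_y:=\{\mathbf l_{j,a}+\mathbf m_j+\mathbf r_{j,a+y_j}\}_{j,a}$, and represent each probe by the sum of the vectors of its ports. The inner product of an item and a probe is one if they are adjacent, and zero otherwise. The squared norms sum to $6M$ for the items, and to $4\|\mathcal T\|-2|\mathcal T|$ for the probes. By Lemma 7,
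$$d\big(\theta_y,X_1(\mathcal T,z)\big)^2=\frac{6M-2|\mathcal T|+2u_{\mathcal T}(y+z)}{72M}\in\big[\tfrac1{18},\tfrac1{12}\big].$$
This is again a parity system with $B=1$ and $\lambda=c/M$.

Let $\nu$ be uniform on $Z_1:=\{2\mathbf l_{j,a}+\mathbf m_j\}_{j,a}$ and $Z_2:=\{2\mathbf r_{j,a}+\mathbf m_j\}_{j,a}$. Assign a cloud $\theta$ optimally to both. If its point $x$ is assigned to $z_1=2\mathbf l_{j,a}+\mathbf m_j$ and $z_2=2\mathbf r_{j',a'}+\mathbf m_{j'}$, then
$$\frac{|x-z_1|^2+|x-z_2|^2}2=\Big|x-\frac{z_1+z_2}2\Big|^2+2+\frac12\mathbf 1\{j\ne j'\}.$$
For each $j$, the points with $j=j'$ define a partial bijection $a\mapsto a'$, which extends to a map $a\mapsto a+y_j$. Their midpoints $(z_1+z_2)/2$ are distinct points of $\theta_y$. The remaining points of $\theta$ can be assigned to the remaining points of $\theta_y$ at cost at most $18$ each. Hence
$$\frac{D(\theta,Z_1)+D(\theta,Z_2)}2\ge4M+\frac{D(\theta,\theta_y)}{36}.$$
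The obvious assignments give $D(\theta_y,Z_i)\le4M$ for every $y$ and $i=1,2$, and the last display forces equality. Thus $F_\nu(\theta_y)=18^{-r/2}$. Since $r\ge2$, Jensen's inequality gives
$$F_\nu(\theta)\ge18^{-r/2}\big(1+\tfrac12d(\theta,\theta_y)^2\big).$$

Finally, let $\Psi_w$ be induced by $\mathbf r_{j,a}\mapsto\mathbf r_{j,a+w_j}$, with the other vectors fixed. It preserves $\mathcal K$, $Z_1$ and $Z_2$, and replaces $z$ by $z+w$ in every test. Condition (b) of Lemma 4 holds. So (6) is valid in $(\mathcal W_N,d_{\rm P})$, and Lemma 3 completes the proof. ∎

## 5. Maximum Common Subgraph Means

A *partial isomorphism* is an isomorphism between induced subgraphs, and its size is its number of vertices. Let ${\rm mcs}(x,\theta)$ be the largest size of a partial isomorphism between $x,\theta\in\mathcal G_N$. The distance of Bunke and Shearer (1998) is
$$d_{\rm S}(x,\theta):=1-{\rm mcs}(x,\theta)/N .$$
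Under this distance, an observation can inspect one set of vertices while ignoring all edges outside it. This allows almost $N$ independent codewords to be stored in a single graph.

**Theorem 2.** *Let $r\ge1$. There are constants $C,N_0$, depending only on $r$, such that in $(\mathcal G_N,d_{\rm S})$, for all $N\ge N_0$, all $n\ge1$ and each $\mathcal E_n\in\{R_n,V_n,U_n\}$,*
$$\Lambda_N^{-C}\min\Big\{1,\frac N{\sqrt n}\Big\}\le\mathcal E_n\le C\min\Big\{1,\frac N{\sqrt n}\Big\}.$$

We first reduce the problem to colored graphs. Consider graphs on $K$ vertices, colored from a fixed palette of at most $N$ colors, with repetitions allowed. Let ${\rm com}(x,x')$ be the largest size of a color-preserving partial isomorphism. Composition of partial isomorphisms shows that $d:=1-{\rm com}/K$ is a pseudo-metric.

**Lemma 8.** *If $N$ is large and $N\ge2000K$, the hypotheses of Lemma 1 hold with $\mathcal Y$ this space of colored graphs, $\mathcal X=(\mathcal G_N,d_{\rm S})$ and $\beta=K/N$.*

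*Proof.* Apply Lemma 5 with $|Y|=N-K$. Let $\iota x$ consist of $W$ on $Y$ and $x$ on the other vertices, with each vertex of color $u$ joined to $\Gamma_u$. Then ${\rm mcs}(\iota x,\iota x')\ge|Y|+{\rm com}(x,x')$, which is the first inequality of Lemma 1. For the rest of the proof, give each vertex of $Y$ a private color.

We claim that any partial isomorphism $\psi$ from $\iota x$ to $\iota x'$ of size at least $N-2K$ preserves colors. Extend $\psi$ to a permutation $\pi$. If $e\subset Y$ and $W(e)\ne W(\pi e)$, then an endpoint of $e$ lies outside the domain of $\psi$ or is sent outside $Y$. There are at most $3KN$ such pairs. By Lemma 5(i), $\pi$ moves at most $192K$ vertices of $Y$. Thus all but at most $194K<N/8$ vertices of $Y$ lie in the domain of $\psi$ and are fixed by it. For $v$ in the domain, the neighborhoods of $v$ and $\psi v$ agree on these fixed vertices. Lemma 5(ii) proves the claim.

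Given $\theta\in\mathcal G_N$, call a partial isomorphism from $\theta$ to some $\iota x$ *large* if its size is at least $N-K$. Each large partial isomorphism colors the vertices in its domain. By the claim, any two of them agree in color on their common domain. We obtain a partial coloring of $\theta$.

Suppose that $s$ private colors do not occur in this coloring. Then at most $K+s$ vertices receive palette colors. Let $\rho\theta$ be the colored graph that they induce, after deleting at most $s$ vertices, or adding arbitrary ones, to reach exactly $K$. A large partial isomorphism into $\iota x$ has size at most
$$(|Y|-s)+\big({\rm com}(x,\rho\theta)+s\big).$$
If one exists, this gives $Nd_{\rm S}(\iota x,\theta)\ge K-{\rm com}(x,\rho\theta)$. Otherwise the left side exceeds $K$, and the same inequality holds. ∎

*Proof of Theorem 2.* The upper bound follows from Hoeffding's inequality and a union bound over the $2^{N_e}$ graphs.

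For the lower bound, let $B:=\lfloor N/12000\rfloor$ and $K:=6B$. By Lemma 8 we may work with colored graphs on $K$ vertices. The palette consists of $K$ *main* colors $\mathsf l_1,\dots,\mathsf l_{3B},\mathsf r_1,\dots,\mathsf r_{3B}$ and four *spare* colors. A graph described with fewer than $K$ vertices is padded with isolated vertices of one spare color.

By Behrend (1946), there is a set $A\subseteq[B]$ of size $M\ge Be^{-C\sqrt{\log B}}$ with no nontrivial three-term arithmetic progression. Following Ruzsa and Szemerédi (1978), let block $b\in[B]$ consist of the $M$ disjoint pairs
$$\{\mathsf l_{b+s},\mathsf r_{b+2s}\},\qquad s\in A,$$
and let $J_b$ be the set of their endpoints. A pair determines both $b$ and $s$. Moreover, $J_b$ contains no pair of another block. Indeed, the equations $b+s=b'+s''$ and $b+2s'=b'+2s''$ imply $s+s''=2s'$, whence $s=s'=s''$ and $b=b'$.

Number the pairs of each block by $[M]$. Let $\theta_y$ have one vertex of each main color, let the $j$th pair of block $b$ be an edge exactly when $y^b_j=1$, and let there be no other edges.

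To define $X_b(\mathcal T,z)$, take $T\in\mathcal T$ and list the endpoints of the corresponding pairs of block $b$, one pair after another. Form the ladder of Example 1 on these $2|T|$ colors, with twist $z_j$ on the $j$th pair and twist zero between successive pairs. The test is the disjoint union of these ladders, and has at most $4M\le K$ vertices before padding. The only edges of $\theta_y$ inside $J_b$ are pairs of block $b$. Example 1 therefore gives
$$d\big(\theta_y,X_b(\mathcal T,z)\big)=1-\frac{2\|\mathcal T\|-u_{\mathcal T}(y^b+z)}{K}\ge\frac23 .$$
This is a parity system with $B$ blocks and $\lambda=c/K$.

We use two anchoring measures, both supported on edgeless graphs. Under $\nu_1$, take all the colors $\mathsf l_i$ or all the colors $\mathsf r_i$, with equal probability, and pad with a uniformly chosen spare color. Under $\nu_2$, choose a block uniformly, and take one endpoint of each of its pairs by independent fair coins. The distance from any $\theta_y$ to these graphs is $1/2$ and $1-M/K$, respectively.

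Now let $\theta$ be an arbitrary colored graph, and let $t_0$ be the number of main colors missing from it. Keep one vertex of each main color that is present. Replace the other $t_0$ vertices by isolated vertices of the missing colors. The resulting graph $\theta'$ satisfies $d(\theta,\theta')\le t_0/K$. Read off $y$ from the block pairs of $\theta'$.

Call an edge of $\theta'$ inside $J_b$ *stray* if it is not a pair of block $b$. Let $t_b$ be the size of a maximum matching of stray edges, and let $\bar t$ be the average of $t_1,\dots,t_B$. After deleting the $2t_b$ endpoints of this matching, $\theta'$ and $\theta_y$ agree on $J_b$. Neither graph has spare colors. Hence every test $X$ of block $b$ satisfies
$$d(\theta,X)\ge d(\theta_y,X)-e_b,\qquad e_b:=(t_0+2t_b)/K.\tag{7}$$

The graph $\theta$ has at most $t_0$ vertices of spare colors. Therefore $\int{\rm com}(\theta,Z)\,d\nu_1(Z)\le(K-t_0)/2+t_0/4$, and Jensen's inequality gives
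$$F_{\nu_1}(\theta)\ge2^{-r}+r2^{-r-1}\,\frac{t_0}K .$$
A stray edge joins endpoints of two different pairs. Under $\nu_2$, conditionally on its block being chosen, both of its endpoints are selected with probability $1/4$. Each selected edge of the matching forces a partial isomorphism to omit a vertex. Thus $\int d(\theta',Z)\,d\nu_2(Z)\ge1-M/K+\bar t/(4K)$. Since $1-M/K\ge1/2$,
$$F_{\nu_2}(\theta)\ge\Big(1-\frac MK\Big)^r+r2^{-r-1}\,\frac{\bar t}K-r\,\frac{t_0}K .$$

Take $\nu:=(1-2^{-r-3})\nu_1+2^{-r-3}\nu_2$. The last two displays give $F_\nu(\theta)\ge F_\nu(\theta_0)+c(t_0+2\bar t)/K$. Together with (7), this is condition (a) of Lemma 4. We conclude that
$$\min\{R_n,V_n\}\ge c\,(m/K)^4\min\{1,\sqrt{Bk/n}\}$$
for every $(M,k,m)$-code. The code of Lemma 3 has $m/K\ge\Lambda_N^{-C}$ and $Bk\ge N^2\Lambda_N^{-C}$, as required. ∎

**Remark 1.** The upper bounds, which hold for all $N\ge2$, give strong laws in which both $N$ and $\mu$ vary with $n$. By the bounded differences inequality, $\sup|F_n-F_\mu|$ exceeds $U_n+\varepsilon$ with probability at most $e^{-2n\varepsilon^2}$. If $U_n\to0$, the Borel–Cantelli lemma yields
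$$\widehat\sigma_n-\sigma(\mu)\to0\quad\text{and}\quad\sup_{\theta\in\widehat\Theta_n}F_\mu(\theta)-\sigma(\mu)\to0\qquad\text{a.s.}$$
No condition on $N$ is needed for $d_{\rm H}$. For $d_{\rm E}$ and $d_{\rm P}$, it suffices that $N\log N=o(n)$, as one sees by using (4) at a single fixed scale. For $d_{\rm S}$, it suffices that $N^2=o(n)$.

**Remark 2.** Because of the factor $\Lambda_N^{-C}$, the theorems do not identify the sample size needed for a *fixed* accuracy as $N\to\infty$. For $d_{\rm E}$ and $d_{\rm P}$, inequality (6) ties that question to coding theory. Fix a power of two $q\ge4$, and take the largest $w$ with $q^w\le M$. In the proof of Lemma 3, use the squarefree monomials of degree $q-2$. The coefficient of each is the value of the polynomial at the indicator vector of its support. This gives $k=\binom w{q-2}$ and $m\ge M/q^2$. Hence, for every $a>0$, the risk $R_n$ stays bounded away from zero when $n\le(\log N)^a$ and $N\to\infty$.

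Conversely, suppose that $N^{1-\delta}$ observations sufficed for every fixed accuracy and all large $N$. Then (6) would force $k=O(M^{1-\delta})$ for all codes with $m/M$ bounded below. This would be a polynomial length lower bound for binary linear locally decodable codes, with an exponent independent of the number of queries.

## 6. Conclusion

The strong law of large numbers holds in the same form for all the usual metrics on graphs, but their finite-sample behavior differs by powers of $N$. The effective dimension is constant for the Hamming distance, $N^{1+o(1)}$ for the edit and Procrustes distances, and $N^{2+o(1)}$ for the maximum common subgraph distance. In each case the Fréchet sample mean is minimax up to a factor $N^{o(1)}$. The hard distributions are small perturbations of distributions with large mean sets, so the set-valued nature of graph means also governs their worst-case rate of estimation.

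We have not determined the subpolynomial factors, nor the Procrustes rate for orders $r<2$. The distributions in our lower bounds are also highly structured. It would be useful to know which natural models of random networks share their difficulty.
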